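\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathtt{d}}
\newcommand{\dc}{\mathtt{d}_c}
\newcommand{\fun}{\Rightarrow}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\HOD}{\mathrm{HOD}}
\newcommand{\ZF}{\mathrm{ZF}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\HOA}{\mathrm{HOA}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\theoremstyle{definition}
\newtheorem*{theorem}{Main Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{law}{Law}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Choice in a classical lambda-typed system\\ amounts to dependent choice}
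\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weber's system $\dd$ is a lambda-typed calculus without extensionality in which every total relation has a choice function. We determine how much of the axiom of choice this yields under classical logic. We take $\dd$ with its axioms for negation, equality, natural numbers and sets. We omit the five reduction rules that Weber rejects in the classical setting, and we do not assume the substitution axioms for casts. Sentences of higher-order arithmetic are read in this system by identifying sets with the same members. We show that the sentences so provable are, over $\ZF$, jointly equivalent to dependent choice at all finite orders. Hence, if $\ZF$ is consistent, the system proves neither that the reals can be well-ordered nor that some set of reals lacks the Baire property. The same holds for Church's simple type theory with the Peano axioms, $\beta\eta$-conversion and a choice operator at every type, but without function extensionality. The main difficulty is conversion under binders.
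\end{abstract}

\section{Introduction}

\subsection{Overview of this document}
The rest of this section states the result and motivates its proof. Section~\ref{definition} defines classical $\dd$. Section~\ref{examples} derives dependent choice in it. Section~\ref{properties} constructs the models which show that no stronger choice principle is derivable. Section~\ref{related} treats Church's type theory, earlier work, and the limits of the result.

\subsection{Overview of the result}
In the system $\dd$ of Weber~\cite{Weber}, the witness of an existential statement can be projected from its proof. Weber derives an axiom of choice for his sets in this way, and compares the projection with Hilbert's $\epsilon$-operator \cite[Sections 3.9, 5.1]{Weber}. To formalize ordinary mathematics he adds axioms for classical negation. He excludes extensionality and considers the loss to be of little practical importance \cite[Section 5.6]{Weber}. Does the resulting system support ordinary mathematics with the axiom of choice?

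A choice function of $\dd$ may return different elements for two sets with the same members. The arguments of Zermelo and Vitali need it not to. One might hope to repair this by classical logic and choice at higher types, for instance by selecting one representative of each set. We show that this is impossible, and we identify what remains.

Let $\dc$ be classical $\dd$ with equality, natural numbers and sets (Definition~\ref{def.dc}). Let $\HOA$ be higher-order arithmetic, whose variables of order $k$ range over $\mathcal{P}^k(\omega)$. Let $\DC_k$ be dependent choice for objects of order $k$. For a sentence $\varphi$ of $\HOA$ let $\varphi^*$ be its extensional reading in $\dc$ (Definition~\ref{def.reading}).

\begin{theorem}
Let $\varphi$ be a sentence of $\HOA$ with variables of order at most $k$, where $k\geq1$.
\begin{itemize}
\item[$i$:] If $\HOA+\{\DC_j\mid j\geq1\}$ proves $\varphi$, then $\dc$ proves $\varphi^*$.
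\item[$ii$:] If $\dc$ proves $\varphi^*$, then $\ZF+\DC_k$ proves $\varphi$.
\end{itemize}
In particular, $\{\varphi\mid\dc\text{ proves }\varphi^*\}$ and $\{\DC_j\mid j\geq1\}$ are equivalent over $\ZF$.
\end{theorem}

\begin{corollary}
If $\ZF$ is consistent, then so is $\dc$, and the reading of each of the following statements is independent of $\dc$: the reals can be well-ordered; there is a non-principal ultrafilter on $\omega$; there is a Vitali set; some set of reals lacks the Baire property.
\end{corollary}

Indeed, all four statements hold in ZFC. All four fail in $\ZF+\DC$ together with ``every set of reals has the Baire property'', a theory which is consistent if $\ZF$ is~\cite{Shelah}.

\subsection{Core concepts}
For part $ii$ we extend a model of $\ZF+\DC$ by \emph{names} for its objects, in such a way that one can choose among names while the old sets acquire no new subsets.

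It does not suffice to give every function a name. Expressions are converted under binders, so the name of an abstraction must be compatible with substitution and $\beta$-conversion. For example, composition must be associative on names. Moreover, $F\mapsto\lambda n.F(\lambda m.n)$ sends names of high order to names of low order. By Cantor's theorem it has to identify many of them. Yet if all names of each function were identified, full choice would return. We meet these requirements in two steps.
\begin{itemize}
\item We reduce choice at all orders to a single \emph{oracle} $\chi$ with fixed sets of queries and answers. Every choice function takes the form $x\mapsto f(x,\chi(\phi\,x))$, where $f$ and $\phi$ belong to an algebra that satisfies all identities of a model of ZFC.
\item We adjoin such functions to the $\lambda$-calculus as constants, and evaluate them on closed arguments, also under binders. We identify terms by means of a denotation from which one can read off their pending queries, and in which one can insert the answer to any single occurrence of a query. This identification is compatible with evaluation.
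\end{itemize}
Weber's norms then transfer the resulting simply typed model to $\dc$.

\section{Definition of $\dc$}\label{definition}

\subsection{Reduction and typing}
We recall what is needed from~\cite{Weber}. Expressions are built from the constant $\tau$ and variables by abstractions $[x:a]b$ and $[x!a]b$, application $(a\,b)$, protected definition $[x\doteq a,b:c]$ (binding $x$ in $c$), projections $a.1$ and $a.2$, product $[a,b]$, sum $[a+b]$, injections $[a,{:}b]$ and $[{:}a,b]$, case distinction $[a\,?\,b]$, and negation $\neg a$. We write $[a\fun b]$ for $[x:a]b$ if $x$ is not free in $b$, and $[a;b\fun c]$ for $[a\fun[b\fun c]]$.

\begin{definition}[Reduction]
The following rules may be applied at any position.
\begin{itemize}
\item[$\beta$:] $([x:a]b\;c)$ and $([x!a]b\;c)$ reduce to $b[c/x]$. Also $([a\,?\,b]\,[c,{:}d])\to(a\,c)$ and $([a\,?\,b]\,[{:}c,d])\to(b\,d)$.
\item[$\pi$:] If $e$ is $[x\doteq a,b:c]$, $[a,b]$ or $[a+b]$, then $e.1\to a$ and $e.2\to b$.
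\item[$\nu$:] $\neg\neg a\to a$, \ $\neg[a,b]\to[\neg a+\neg b]$, \ $\neg[a+b]\to[\neg a,\neg b]$, \ $\neg[x:a]b\to[x!a]\neg b$, and $\neg[x!a]b\to[x:a]\neg b$.
\end{itemize}
The generated congruence is written $=_\lambda$.
\end{definition}

The system $\dd$ has five further rules $\nu_6,\ldots,\nu_{10}$, such as $\neg\tau\to\tau$. Weber rejects them in the presence of the negation axioms \cite[Section 3.1]{Weber}, and so do we.

\begin{definition}[Typing]
An expression is \emph{valid} in a context if it has a type there. Typing is generated by $\vdash\tau:\tau$, the start and weakening rules for declarations of valid expressions, conversion to a valid congruent type, and the following rules, in which the context is left implicit.
\[
\begin{array}{lcl}
x:a\vdash b:c &\Longrightarrow& [x:a]b:[x:a]c\ \text{ and }\ [x!a]b:[x:a]c\\
a:[x:c]d,\ \ b:c &\Longrightarrow& (a\,b):d[b/x]\\
a:b,\ \ c:d[a/x],\ \ x:b\vdash d:e &\Longrightarrow& [x\doteq a,c:d]:[x!b]d\\
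a:[x!b]c &\Longrightarrow& a.1:b\ \text{ and }\ a.2:c[a.1/x]\\
a:c,\ \ b:d &\Longrightarrow& [a,b]:[c,d]\ \text{ and }\ [a+b]:[c,d]\\
a:[b,c] &\Longrightarrow& a.1:b\ \text{ and }\ a.2:c\\
a:b,\ \ c:d &\Longrightarrow& [a,{:}c]:[b+c]\ \text{ and }\ [{:}c,a]:[c+b]\\
a:[x:c_1]d,\ \ b:[y:c_2]d,\ \ d:e &\Longrightarrow& [a\,?\,b]:[z:[c_1+c_2]]d\\
a:b &\Longrightarrow& \neg a:b
\end{array}
\]
\end{definition}

\begin{law}[Confluence]\label{confluence}
Congruent expressions have a common reduct.
\end{law}
\begin{proof}
The $\beta\pi$-rules are orthogonal, hence confluent. Give $\neg a$ twice the weight of $a$, and any other expression one more than the total weight of its arguments. The $\nu$-rules decrease the weight. Their critical pairs arise from $\neg\neg e$ with $\neg e$ a redex, and both sides reduce to $e$. So they are confluent too. The two groups are left-linear and do not overlap each other, and the union of two such confluent systems is confluent~\cite{Oostrom}.
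\end{proof}

\emph{Norms} are generated by $\mu,\nu::=\tau\mid[\mu,\nu]$ and assigned as follows. The norm of $\tau$ is $\tau$. A variable has the norm of its declared type, and $\neg a$ that of $a$. Abstractions, protected definitions, products, sums and injections have norm $[\mu,\nu]$ when their first two arguments have norms $\mu,\nu$; the third argument of a protected definition must have norm $\nu$. If $a$ has norm $[\mu,\nu]$ and $b$ has norm $\mu$, then $a.1$ has norm $\mu$, while $a.2$ and $(a\,b)$ have norm $\nu$. If $a_i$ has norm $[\mu_i,\nu]$, then $[a_1\,?\,a_2]$ has norm $[[\mu_1,\mu_2],\nu]$.

We use two facts from \cite[Section 4.9]{Weber}. A valid expression has a norm, which is also the norm of its type. Reduction preserves norms.

\subsection{Axioms}
Let $\Gamma_0$ consist of three contexts of \cite[Chapter 3]{Weber}.
\begin{itemize}
\item \emph{Equality} declares ${=}:[X:\tau][X;X\fun\tau]$. It states that each $=_X$ is an equivalence relation and that every $F:[X\fun Y]$, for $X,Y:\tau$, preserves equality.
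\item \emph{Naturals} declares $N:\tau$ with $0,s,+,*$, the Peano axioms, and induction for all $P:[N\fun\tau]$.
\item \emph{Sets} declares $\PP:[\tau\fun\tau]$, membership ${\in}:[X:\tau][X;\PP(X)\fun\tau]$, and comprehension $\{\cdot\}:[X:\tau][[X\fun\tau]\fun\PP(X)]$. It states that $P(x)$ and $x\in\{[y:X]P(y)\}$ imply each other.
\end{itemize}

\begin{definition}[Provability in $\dc$]\label{def.dc}
A \emph{negation axiom} is a declaration of a variable of one of the types
\[
[\Delta][[a+b]\fun[\neg a\fun b]],\qquad [\Delta][[\neg a\fun b]\fun[a+b]],
\]
where $[\Delta]$ is a possibly empty sequence of universal abstractions. An expression $c$ valid in $\Gamma_0$ is \emph{provable in $\dc$} if $\Gamma_0,\Gamma_1\vdash e:c$ for some $e$ and some list $\Gamma_1$ of negation axioms.
\end{definition}

The prefix $[\Delta]$ makes Weber's schemes available under binders.

\subsection{Higher-order arithmetic}
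The language of $\HOA$ has variables of each order $k\geq0$, equations between arithmetical terms of order $0$, and membership between consecutive orders. Equality at higher orders is defined as having the same members. The axioms are those of Peano, with induction and comprehension for all formulas, and extensionality. As usual, pairs and $\omega$-sequences of objects of order $k\geq1$ are coded by objects of order $k$. The sentence $\DC_k$ says that every total relation on the objects of order $k$ has an infinite path from any given point.

\begin{definition}[Extensional reading]\label{def.reading}
Let $N_0=N$ and $N_{k+1}=\PP(N_k)$. Let $\approx_0$ be $=_N$. For $x:N_k$ and $y,y':N_{k+1}$ put
\begin{align*}
x\mathrel{\varepsilon_k}y&\;:=\;[x'!N_k][x'\approx_kx,\;x'\in y],\\
y\approx_{k+1}y'&\;:=\;[x:N_k][[x\mathrel{\varepsilon_k}y\fun x\mathrel{\varepsilon_k}y'],[x\mathrel{\varepsilon_k}y'\fun x\mathrel{\varepsilon_k}y]].
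\end{align*}
To obtain $\varphi^*$ from $\varphi$, let variables of order $k$ range over $N_k$, read membership as $\varepsilon_k$, and read the connectives and quantifiers as the corresponding operators of $\dd$.
\end{definition}

\section{Examples}\label{examples}

\subsection{Classical logic and choice}
The negation axioms give $[a+\neg a]$ and $[a;\neg a\fun b]$ for all valid $a,b$. With the typing rules this yields classical predicate logic. If $u:[x:a][y!b]c$, then $g=[x:a](u\,x).1$ is a choice function, as witnessed by $[x:a](u\,x).2$.

\subsection{Type casting}
For every valid $a$ there is an element of
\[
[X!\tau][[a\fun X],[X\fun a]].
\]
Distinguish cases on $[a+\neg a]$, and take $X=\tau$ or $X=\neg\tau$. Both choices work because $\tau:\tau$. By projection we obtain Weber's casting operator together with its introduction and elimination axioms \cite[Section 3.2]{Weber}. In particular, comprehension and induction extend to all valid expressions.

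\subsection{Dependent choice}
\begin{law}[Lower bound]\label{lower}
Part $i$ of the Main Theorem holds.
\end{law}
\begin{proof}
Each formula $b(x)$ on $N$ has a characteristic function into $N$, by excluded middle and choice. This function preserves $=_N$, and $0\neq s\,0$. Hence $b$ respects $=_N$. By induction on $k$, each $\approx_k$ is an equivalence relation and $\varepsilon_k$ respects $\approx_k$ and $\approx_{k+1}$. So all readings respect these relations, and the readings of the axioms of $\HOA$ follow.

For $\DC_k$, take a total relation on $N_k$ and a point $x_0$. Let $g:[N_k\fun N_k]$ be a choice function for the relation. Let $\mathit{It}(n,x)$ say that $(n,x)$ satisfies every $P:[N;N_k\fun\tau]$ that holds of $(0,x_0)$ and is closed under $(m,u)\mapsto(s\,m,g\,u)$. Dedekind's recursion argument shows that for each $n$ there is exactly one such $x$ up to Leibniz equality, which $g$ respects. Comprehension gives the set of all codes $\langle n,v\rangle$ such that $v\mathrel{\varepsilon_{k-1}}x$ for some $x$ with $\mathit{It}(n,x)$. It codes the required path.
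\end{proof}

\section{Properties of $\dc$}\label{properties}

\subsection{Overview}
Fix a derivation in $\dc$, a number $k\geq1$, and a countable model of $\ZF+\DC_k$. In this model let $S=\mathcal{P}^k(\omega)$ and $M=L(S)$. Then $M$ has the same objects of order at most $k$. In $M$ every set is definable from an ordinal and an element of $S$. Moreover $M$ satisfies full $\DC$: at each step minimize the ordinal, choose the elements of $S$ by $\DC_k$, and note that their sequence is coded in $S$.

We construct a model of the derivation whose objects of order at most $k$, read extensionally, are those of $M$. The two main properties are that one oracle makes all choices (Law~\ref{oracle}), and that choice functions can be made elements of a model of $\beta\eta$-conversion (Law~\ref{algebra}).

\begin{remark}[Conventions]
The model $M$ need not be well-founded. The words ``finite'', ``countable'', ``ordinal definable'' (OD) and the class $\HOD$ are meant in the sense of $M$. Recall that $\HOD$ satisfies ZFC and contains each of its OD subsets~\cite{Jech}. We work inside $M$ until Definition~\ref{def.generic}.
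\end{remark}

\subsection{Queries and answers}
Let $S'=S\times(S\times2)^\omega$, and enumerate its OD subsets canonically in order type $\kappa$.

\begin{definition}[Answers, traces, queries]
The set $A$ of \emph{answers} is the cardinal $2^{|\kappa|}$ of $\HOD$. We code finite sequences from $A$ in $A$. The set of \emph{traces} is $\Tr=(A\times S\times2)^\omega$, formed in $M$. Let $(Y_\beta)_{\beta\in B}$ be the canonical enumeration of the OD subsets of $A\times\Tr$.

In $\HOD$, the set $Q$ of \emph{queries} is the least set that contains a leaf $0$ and all pairs $q=(\beta,h)$ with $\beta\in B$ and $h:A\to Q$. We write $q[a]$ for $h(a)$. Queries are well-founded trees, so each has an ordinal rank.
\end{definition}

\begin{law}[Counting]\label{counting}
The range of an OD partial function from $\Tr$ to $\HOD$ has cardinality at most $A$ in $\HOD$.
\end{law}
\begin{proof}
An OD partial function from $S'$ to $\HOD$ has at most $|\kappa|$ values, since its fibres are distinct OD sets.

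An OD function $F:S\to A^\omega$ is determined by a partial map $\omega\times\kappa\to A$ in $\HOD$: send $(n,\xi)$ to $\alpha$ if the $\xi$-th set is nonempty and equals $\{(s,u)\mid F(s)(n)=\alpha\}$. So these functions have an OD enumeration of length at most $A$. Every element of $A^\omega$ is OD from an element of $S$. Hence every trace has the form $(F(s),u)$ with $F$ as above and $(s,u)\in S'$. The range in question is therefore an OD union of at most $A$ sets of size at most $|\kappa|$.
\end{proof}

\subsection{Terms with tables}\label{tables}
This subsection takes place in $\HOD$. Fix a finite set $\T$ of simple types over one base type $o$, closed under subtypes. It will be chosen large enough for the derivation. Put
\[
\Sigma=Q\times2^A,\qquad K_1=\omega,\qquad K_{n+1}=K_n\sqcup\Sigma^{K_n^3},\qquad K=\textstyle\bigcup_nK_n.
\]
The elements of $K$ are called \emph{atoms}. Their form matters only for the context \emph{Sets}.

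\begin{definition}[Scripts]
An \emph{address} $\pi$ is a finite sequence of positive integers; the empty one is $()$. A \emph{command} $s$ is either $*$ or a pair $(\pi,a)$ with $a\in A$. Put $s/i=(\pi,a)$ if $s=(i\pi,a)$, and $s/i=*$ otherwise. A \emph{script} $w$ is a finite sequence of commands followed by an address. The set of \emph{observations} is
\[
O=\{\bot\}\sqcup K\sqcup(\text{addresses}\times\omega)\sqcup(\T\times Q).
\]
Let $H_o$ be the set of all functions from scripts to $O$, and $H_{\alpha\to\beta}$ the set of all functions from $H_\alpha$ to $H_\beta$.
\end{definition}

For $\alpha=\alpha_1\to\cdots\to\alpha_m\to o$ we define, by induction on $\alpha$, maps $\dn_s,\up:H_\alpha\to H_\alpha$ and $\rd_\pi:H_\alpha\to O$, and elements $v^r\in H_\alpha$ for $r\in O$:
\begin{align*}
(\dn_sx)(\vec y)(w)&=x(\up y_1,\ldots,\up y_m)(s\,w),
& v^r(\vec z)(())&=r,\\
(\up y)(\vec z)(s\,w)&=y(\dn_{s/1}z_1,\ldots,\dn_{s/m}z_m)(w),
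& v^r(\vec z)(i\pi)&=\rd_\pi(z_i)\quad(i\leq m),\\
\rd_\pi(x)&=x(v^{(\pi,1)},\ldots,v^{(\pi,m)})(\pi).
\end{align*}
Here and below, all unlisted values are $\bot$.

\begin{definition}[Terms and tables]
\emph{Terms} are simply typed $\lambda$-terms whose subterms have types in $\T$. Their constants are the atoms, of type $o$, and the tables. A \emph{table} of type $\alpha\to\beta$ is a pair $c=(\phi,f)$, where $\phi:H_\alpha\to Q$ and $f$ maps $H_\alpha\times A$ to closed terms of type $\beta$. This is a simultaneous inductive definition with bounded branching, so the terms form a set. A term without constants is \emph{pure}.
\end{definition}

The table is meant to ask the query $\phi(x)$ about its argument $x$, and to return $f(x,a)$ on receiving the answer $a$.

\begin{definition}[Denotation]
Terms are interpreted in $H$ in the standard way, with the following values for constants. For an atom $e$, let $\sem{e}(w)=e$ if the address of $w$ is empty. For a table $c=(\phi,f)$ of type $\gamma$ with $m$ arguments, put
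\begin{align*}
\sem{c}(\vec z)(())&=(\gamma,\phi(z_1)),\qquad\qquad \sem{c}(\vec z)(i\pi)=\rd_\pi(z_i)\quad(i\leq m),\\
\sem{c}(\vec z)(s\,w)&=\begin{cases}
\sem{f(z_1,a)}(\dn_*z_2,\ldots,\dn_*z_m)(w)&\text{if }s=((),a),\\
\sem{c}(\dn_{s/1}z_1,\ldots,\dn_{s/m}z_m)(w)&\text{otherwise.}
\end{cases}
\end{align*}
The recursion is on the generation of $c$ and then on the length of the script.
\end{definition}

A long $\beta\eta$-normal form $\lambda\vec x.h\,u_1\ldots u_m$ is a tree. Its root has address $()$ and head $h$. Its node at $i\pi$ is the node of $u_i$ at $\pi$. A node is \emph{pending} if its head is a table $c=(\phi,f)$ and its first argument $u$ is closed. Its query is then $\phi\sem{u}$. If the node of $t$ at $\pi$ is pending, $t^{(\pi,a)}$ is the result of replacing this occurrence of $c\,u$ by $f(\sem{u},a)$. We put $t^*=t$.

\begin{law}[Reading]\label{reading}
Let $t$ be a closed long normal form. Then $\rd_\pi\sem{t}$ is
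\begin{itemize}
\item $\bot$, if $t$ has no node at $\pi$;
\item $e$, if the head at $\pi$ is the atom $e$;
\item $(\pi'',j)$, if $\pi=\pi'\pi''$ and the head is the $j$-th variable bound at $\pi'$;
\item a pair $(\gamma,q)$, if the head is a table of type $\gamma$. If the node is pending, $q$ is its query.
\end{itemize}
\end{law}
\begin{proof}
Follow the address from the root. At $\pi'$ the $j$-th bound variable receives the value $v^{(\pi'',j)}$. Such values and tables pass the remaining address to the selected argument, and give $\bot$ if there is none. When the address is used up, they report as stated. The value of a closed argument does not depend on the environment.
\end{proof}

\begin{law}[Editing]\label{editing}
Let $t$ be a closed long normal form with a pending node at $\pi$. Then $\dn_{(\pi,a)}\sem{t}=\sem{t^{(\pi,a)}}$ for all $a\in A$.
\end{law}
\begin{proof}
We show $\dn_s\sem{t}_{\up\rho}=\sem{t^s}_\rho$ for all long normal forms $t$ and environments $\rho$, where $s$ is $*$ or points to a pending node. Let $t=\lambda\vec x.h\,u_1\ldots u_m$. Apply both sides to $\vec y$ and $w$, and let $\rho'$ extend $\rho$ by $\vec x\mapsto\vec y$. The left side becomes $\sem{h\,\vec u}_{\up\rho'}(s\,w)$.

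If $h$ is an atom, the command is ignored. Suppose that $h$ is a variable, or a table to which $s$ does not point. By the clause for $\up$ or the last clause for tables, we obtain $\sem{h}_{\rho'}$ applied to the values $\dn_{s/i}\sem{u_i}_{\up\rho'}$ and to $w$. By the inductive hypothesis these values are $\sem{u_i^{s/i}}_{\rho'}$, as required.

If $s=((),a)$, then $h=(\phi,f)$ and $u_1$ is closed. We obtain $\sem{f(\sem{u_1},a)}$ applied to the values $\dn_*\sem{u_i}_{\up\rho'}=\sem{u_i}_{\rho'}$, for $i\geq2$, and to $w$. This is the right side.
\end{proof}

\subsection{A generic oracle}
Choose a limit ordinal $\lambda$ such that $A$, $Q$ and all sets and functions of Section~\ref{tables} lie in $V_\lambda$. Let $\V$ be $V_\lambda\cap\HOD$ with membership, the canonical well-ordering, and finitely many constants naming these data. An \emph{operation} is a function definable in $\V$. There are countably many, and they include Skolem functions for all formulas.

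\begin{definition}[Labelled algebra]
A \emph{labelled algebra} is a countable algebra $C$ for the operations, together with a homomorphism $\ell:C\to\V$, such that $C$ satisfies all identities and conditional identities true in $\V$. We write $C\Vdash\theta(\vec c)$ if the characteristic function of the formula $\theta$ has value $1$ at $\vec c$. For a set $I$ definable in $\V$ put $C_I=\{c\mid C\Vdash c\in I\}$.
\end{definition}

The conditional identities give the following facts. We have $C\Vdash c=c'$ iff $c=c'$. The relation $\Vdash$ is closed under implications valid in $\V$, and it is the same in a subalgebra. If $C\Vdash\exists v\,\theta$, there is a witness in the subalgebra generated by the parameters. A disjunction, however, may hold although neither disjunct does.

Conversely, a set $p$ of formulas in countably many generators, with an assignment $\ell$ satisfying $p$ in $\V$, presents a labelled algebra. It consists of the terms in the generators, modulo the equations that follow in $\V$ from finitely many members of $p$.

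\begin{law}[Amalgamation]\label{amalgamation}
Let the labelled algebras $C_1,C_2$ intersect in a common labelled subalgebra $C_0$. Then they are subalgebras of a labelled algebra $C$ in which they still intersect in $C_0$.

Suppose further that $y\in C_2$, and that $E(v)$ is a formula with parameters in $C_1$ such that $C_1\Vdash E(c)$ for all $c\in C_0$. If $E(y)$ is true in $\V$ of the labels, we can also have $C\Vdash E(y)$.
\end{law}
\begin{proof}
We may assume $y\notin C_0$; otherwise omit $y$ and $E$ below. Let $p$ consist of $E(y)$ and the formulas holding in $C_1$ or $C_2$. The labels satisfy $p$. Let $C$ be presented by $p$. If $\gamma$ follows from $p$, there is a valid implication
\[
\theta_1(\vec u)\wedge\theta_2(\vec v,y)\wedge E(\vec u,y)\to\gamma(\vec u,\vec v,y)
\]
with $C_i\Vdash\theta_i$. Here $\vec u$ lies in $C_1\setminus C_0$ and $\vec v,y$ lie in $C_2\setminus C_0$. Parameters from $C_0$ are not shown.

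Choose witnesses $\vec v_0,y_0\in C_0$ for $\theta_2$. Since $C_1\Vdash E(\vec u,y_0)$, we get $C_1\Vdash\gamma(\vec u,\vec v_0,y_0)$. So $C_1$ embeds in $C$, and an element of $C_1$ that becomes equal to an element of $C_2$ lies in $C_0$.

Let $Z(v)$ be $\exists\vec u\,(\theta_1(\vec u)\wedge E(\vec u,v))$. Let $y_1\in C_0$ be given by the operation ``the least counterexample to $Z$, or $0$ if there is none''. Then $C_1\Vdash Z(y_1)$. Hence $\forall v\,Z(v)$ holds in $C_1$, and so in $C_0$ and $C_2$. If $\gamma$ does not mention $\vec u$, it follows that $C_2\Vdash\gamma$. So $C_2$ embeds as well.
\end{proof}

\begin{definition}[Oracle, good answer]
The \emph{rank} of a query $q\in C_Q$ is the rank of $\ell q$. An \emph{oracle} on $C$ is a partial map $q\mapsto(\chi q,\sigma q)$ from $C_Q$ to $C_A\times S$. The \emph{trace} of a sequence $q_0,q_1,\ldots$ in its domain is
\[
(\ell\chi q_n,\ \sigma q_n,\ b_n)_{n\in\omega}\in\Tr,\qquad\text{where $b_n=1$ iff $q_n=0$ in $C$.}
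\]
Suppose that $\ell q=(\beta,h)$ and that the oracle is defined on all queries of smaller rank. For $a\in C_A$ let $\vartheta$ be the trace of the sequence
\[
q_n=q[\langle n,a,\chi q_0,\ldots,\chi q_{n-1}\rangle].
\]
These queries have smaller rank because $\ell$ is a homomorphism. We call $a$ \emph{good} for $q$ if $(\ell a,\vartheta)\in Y_\beta$. If $\ell q=0$, no answer is good.
\end{definition}

Extensions are always required to preserve labels and oracle values. They do not affect whether a given answer is good.

\begin{definition}[Structure]
We define \emph{$\rho$-structures} by recursion on the ordinal $\rho$. A $\rho$-structure is a labelled algebra with an oracle defined exactly on the queries of rank below $\rho$, such that each query $q$ of rank $\rho'<\rho$ satisfies:
\begin{itemize}
\item[$(\dagger)$] If the algebra, with the oracle restricted to ranks below $\rho'$, extends to a $\rho'$-structure containing a good answer for $q$, then $\chi q$ is good for $q$.
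\end{itemize}
A \emph{structure} is a $\rho$-structure with $\rho$ above all ranks of queries.

For an arbitrary oracle, a query $q$ of rank $\rho'$ in its domain is \emph{settled} if $q$ and $\chi q$ lie in a subalgebra that is a $\rho'$-structure under the restricted oracle and satisfies $(\dagger)$ for $q$.
\end{definition}

\begin{law}[Completion]\label{completion}
A labelled algebra whose oracle is defined only on settled queries of rank below $\rho$ extends to a $\rho$-structure.
\end{law}
\begin{proof}
Induction on $\rho$. Settled queries remain settled in extensions. Let $q$ be a query of rank $\rho'<\rho$ outside the domain. Restrict the oracle to ranks below $\rho'$ and extend to a $\rho'$-structure by the inductive hypothesis. If some further $\rho'$-structure contains a good answer for $q$, pass to it and let $\chi q$ be that answer. Otherwise let $\chi q=0$. Choose $\sigma q$ arbitrarily, and restore the old oracle values of rank at least $\rho'$. Now $q$ is settled.

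By $\DC$, repeat this $\omega$ times, treating every query of rank below $\rho$ that appears. In the union all such queries are settled. It satisfies $(\dagger)$, because its extensions are also extensions of the subalgebras that witness settledness.
\end{proof}

In particular structures exist. Suppose that $C_1,C_2$ in Law~\ref{amalgamation} are structures, that $C_0$ is closed under $\chi$, and that the oracles agree on $C_0$. Then their union is an oracle on $C$ whose queries are all settled. So the amalgam can be taken to be a structure.

\begin{definition}[Type of an element]
List the $Q$-valued operations as $t_0,t_1,\ldots$, where $t_n$ has $n+1$ arguments, so that each occurs up to unused arguments. The \emph{trace} of an element $z$ of a structure is the trace of the sequence $q_n=t_n(z,\chi q_0,\ldots,\chi q_{n-1})$. Its \emph{type} $\tp(z)$ is the pair of its label and its trace.
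\end{definition}

The subalgebra generated by $z$ and the $\chi q_n$ is closed under $\chi$, as each of its queries is some $q_n$. We call it the \emph{closure} of $z$. Every equation in the closure is equivalent to one of the equations $q_n=0$. Hence $\tp(z)$ determines the closure up to isomorphism, including labels and oracle. Also, the trace of a pair $\langle x,y\rangle$ determines the trace of $x$, since the queries of $x$ occur among those of the pair at fixed positions.

\begin{definition}[Generic model]\label{def.generic}
Outside $M$, let $\N$ be the union of an $\omega$-chain of structures of $M$ with the following \emph{extension property}. If $z\in\N$, and $z',y'$ lie in a structure of $M$ with $\tp(z')=\tp(z)$, then $\tp\langle z,y\rangle=\tp\langle z',y'\rangle$ for some $y\in\N$.

We regard $(M,\N)$ as a two-sorted first-order structure. It has the membership of $M$, the map $\tp$, the function $\chi$, pairing, and the application of a unary operation, coded in $M$, to an element of $\N$. From now on \emph{definable} means definable in $(M,\N)$ with parameters from sets $\N_I$.
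\end{definition}

The chain exists because $M$ is countable and each requirement can be met by amalgamation over the closure of $z$. The maps $\ell$ and $\sigma$ are definable from $\tp$.

\begin{law}[Properties of the generic model]\label{generic}\mbox{}
\begin{itemize}
\item[$i$:] For each formula $\psi(\vec z,\vec m)$ there is a formula $\hat\psi$ of set theory, with only ordinal parameters, such that $\psi(\vec z,\vec m)$ holds iff $M\models\hat\psi(\tp\langle\vec z\rangle,\vec m)$.
\item[$ii$:] Every definable subset of a set of $M$ belongs to $M$. In particular, induction on $\omega$ holds for definable properties.
\item[$iii$:] For $h\in\V$ there is $z\in\N$ with label $h$ such that $\N\Vdash\theta(z)$ whenever $\V\models\theta(h)$.
\item[$iv$:] Every element of $S$ is $\sigma q$ for some $q\in\N_Q$.
\end{itemize}
\end{law}
\begin{proof}
Part $i$ is shown by induction on $\psi$. Atomic formulas are decided in the closure of $\langle\vec z\rangle$. Connectives and quantifiers over $M$ are immediate. By the extension property, a quantifier over $\N$ becomes a quantifier over the types of pairs whose first component has the given type. Part $ii$ follows by separation in $M$.

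For $iii$, amalgamate the first structure of the chain with the subalgebra of $\V$ generated by $h$, over the subalgebra of constants, and complete. For $iv$, adjoin instead a generator $q$ with label $0$, subject only to $q\in Q$. Give it the desired value $\sigma q$ and any answer. It is settled, having rank $0$, so we can complete. In both cases apply the extension property with $z=0$.
\end{proof}

By $ii$, every definable finite sequence from $\N$ is coded by an element of $\N$. So definitions by recursion on $\omega$ are available in $(M,\N)$.

\begin{law}[One oracle makes all choices]\label{oracle}
Let $I,J$ be nonempty sets definable in $\V$, and let $R\subseteq\N_I\times\N_J$ be definable. There are $\phi\in\N_{Q^I}$ and $f\in\N_{J^{I\times A}}$ such that for all $x\in\N_I$
\[
\exists y\,R(x,y)\quad\text{implies}\quad R(x,f(x,\chi(\phi\,x))).
\]
\end{law}
\begin{proof}
We may assume that $R$ has no parameters: absorb them into $x$, and fix them again at the end. By Law~\ref{generic}($i$) there is an OD set $W$ of types of pairs, with components of sorts $I$ and $J$, such that $R(x,y)$ iff $\tp\langle x,y\rangle\in W$.

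\emph{Definition of $f$ and $\phi$.} For $i\in I$ let $J_i\subseteq J$ consist of
\begin{itemize}
\item[(a)] for each trace $\vartheta$, the least $j$ with $(\langle i,j\rangle,\vartheta)\in W$, if there is one;
\item[(b)] all values $t(i,\vec\alpha)\in J$, where $t$ is an operation and $\vec\alpha$ lies in $A$.
\end{itemize}
By Law~\ref{counting} there is $f_0:I\times A\to J$ in $\HOD$ such that $f_0(i,\cdot)$ has range $J_i$. Let $\phi_0(i)$ be the query $(\beta,h)$ with
\begin{align*}
Y_\beta&=\{(\alpha,\vartheta)\mid(\langle i,f_0(i,\alpha)\rangle,\vartheta)\in W\},\\
h\langle n,\alpha,\alpha_0,\ldots,\alpha_{n-1}\rangle&=t_n(\langle i,f_0(i,\alpha)\rangle,\alpha_0,\ldots,\alpha_{n-1}),
\end{align*}
and $h=0$ elsewhere. Then $\langle\phi_0,f_0\rangle\in\V$. Let $\langle\phi,f\rangle\in\N$ correspond to it by Law~\ref{generic}($iii$). For each $n$ the second equation is a formula true of $\langle\phi_0,f_0\rangle$, so it holds of $\langle\phi,f\rangle$. The trace that tests an answer $a$ for $\phi\,x$ is therefore the trace of $\langle x,f(x,a)\rangle$. Hence
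\[
a\text{ is good for }\phi\,x\quad\text{iff}\quad R(x,f(x,a)).
\]
By $(\dagger)$ it remains to find one good answer in $\N$, given that $R(x,y)$ holds.

\emph{Existence of a good answer.} Let $\vartheta$ be the trace of $\langle x,y\rangle$. By (a), $W$ contains $(\langle\ell x,j\rangle,\vartheta)$ for some $j\in J_{\ell x}$. This is the type of a pair $\langle x',y'\rangle$ in some structure $C_2$. The elements $x'$ and $x$ have the same label and trace, so we may identify their closures. Call the result $C_0$. Let $C_1$ be a structure of the chain containing $x$ and $f$, and arrange $C_1\cap C_2=C_0$. Let $E(v)$ be
\[
v\in J\to\exists a\in A\;f(x,a)=v.
\]
It is true of the labels at $y'$, since $j\in J_{\ell x}$. Every $c\in C_0$ has the form $t(x,\vec a)$ with $\vec a$ of sort $A$. For each $t$, clause (b) gives a formula true of $f_0$, which then holds of $f$. So $C_1\Vdash E(c)$.

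Laws~\ref{amalgamation} and~\ref{completion} now give a structure extending $C_1$ and $C_2$ in which $f(x,a)=y'$ for some answer $a$. There $\tp\langle x,f(x,a)\rangle\in W$. The extension property, applied to $\langle x,f\rangle$, gives such an answer in $\N$.
\end{proof}

\subsection{A lambda-algebra with choice}
We now argue in $(M,\N)$. Atoms and tables are the elements of $\N$ of the corresponding sorts. A \emph{standard term} is obtained by substituting such constants into a pure term of $M$.

For a fixed pure term and address, Laws~\ref{reading} and~\ref{editing} are identities of $\V$ in the constants and the answer. So they hold for standard terms. For the same reason, denotation is compositional and invariant under $\beta\eta$-conversion. The summands of $O$ remain disjoint in $\N$, and their injections remain injective.

\begin{definition}[Evaluation]
A standard term is \emph{normal} if it is $\beta\eta$-normal and has no subterm $c\,u$ with $c$ a table and $u$ closed. Reduction consists of $\beta$, $\eta$ and, for $c=(\phi,f)$ and closed normal $u$, the rule
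\[
c\,u\;\to\;f(\sem{u},\chi(\phi\sem{u})).\tag{$\delta$}
\]
If the right side is not a standard term, we let $c\,u$ reduce to itself. A term is \emph{terminating} if the lengths of its reductions have a finite bound.
\end{definition}

The normal terms are exactly the irreducible ones. A $\delta$-redex overlaps no other redex and is unchanged by substitution. So reduction is locally confluent, and by Newman's lemma a terminating term $t$ has a unique normal form $\nf(t)$. The rule $\delta$ does not preserve denotations, but it does preserve their equality.

\begin{law}[Invariance]\label{invariance}
If $t,t'$ are closed terminating terms with $\sem{t}=\sem{t'}$, then $\sem{\nf(t)}=\sem{\nf(t')}$.
\end{law}
\begin{proof}
Induction on the bound for $t$. We may assume that both terms are $\beta\eta$-normal. By Law~\ref{reading}, their long forms have the same nodes and variables, the same pending nodes, and the same queries at these. If there is no pending node, both terms are normal.

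Otherwise take an innermost pending node, at address $\pi$. It marks a $\delta$-redex in both terms, with a common query and hence a common answer $a$. Neither redex reduces to itself, by termination. By Law~\ref{editing}, both reducts have the denotation $\dn_{(\pi,a)}\sem{t}$. Apply the inductive hypothesis.
\end{proof}

\begin{law}[Lambda-algebra with choice]\label{algebra}
There are definable sets $D_\alpha$ for $\alpha\in\T$, with $D_o\cong\N_K$. For each pure term $t$ of type $\beta$ in variables $\vec x$ of types $\vec\alpha$ there is a definable map $t^D:D_{\alpha_1}\times\cdots\times D_{\alpha_n}\to D_\beta$. Writing $c\cdot d$ for $(x_1x_2)^D(c,d)$, we have:
\begin{itemize}
\item[$i$:] $x_i^D(\vec d)=d_i$, and $(t[\vec u/\vec x])^D(\vec d)=t^D(u_1^D(\vec d),\ldots,u_n^D(\vec d))$.
\item[$ii$:] If $t$ and $t'$ are $\beta\eta$-convertible, then $t^D=t'^D$.
\item[$iii$:] If $R\subseteq D_\alpha\times D_\beta$ is definable and total, there is $c\in D_{\alpha\to\beta}$ with $R(d,c\cdot d)$ for all $d\in D_\alpha$.
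\end{itemize}
\end{law}
\begin{proof}
Following Tait~\cite{Tait}, call a standard term of type $o$ \emph{reducible} if it terminates. Call one of function type reducible if it sends reducible arguments to reducible results. This is definable because $\T$ is a fixed finite set. The usual arguments show that reducible terms terminate, that they are closed under reduction, and that substituting them into a pure term gives a reducible term.

Let $D_\alpha$ be the set of denotations of closed normal reducible terms of type $\alpha$. At type $o$ these terms are the atoms. For such terms $\vec u$ put
\[
t^D(\sem{u_1},\ldots,\sem{u_n})=\sem{\nf(t[\vec u/\vec x])}.
\]
This is well defined by Law~\ref{invariance}, since $\sem{t[\vec u/\vec x]}$ depends only on the $\sem{u_i}$. Parts $i$ and $ii$ follow from uniqueness of normal forms.

For $iii$, let $I=H_\alpha$ and let $J$ be the set of closed terms of type $\beta$. Apply Law~\ref{oracle} to the relation ``$y$ is a standard normal reducible term and $R(x,\sem{y})$''. The resulting $\phi$ and $f$ form a table $c$. For every closed normal reducible $u$, the term $c\,u$ reduces in one step to a normal reducible $y$ with $R(\sem{u},\sem{y})$.

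It remains to see that $c$ is reducible. Let $u,\vec v$ be reducible, with $c\,u\,\vec v$ of type $o$. A step from this term either reduces an argument or yields a reducible term $y\,\vec v$. So the term terminates, by induction on the sum of the bounds for the arguments. Thus $\sem{c}\in D_{\alpha\to\beta}$ is as required.
\end{proof}

We use finite products of types and tuples of terms as abbreviations. A function on a product is curried, and a function into a product is a tuple of functions. Law~\ref{algebra} extends to these types; for $iii$, treat one argument and one component at a time. Elements of $D$ may occur in terms as parameters.

\subsection{Interpretation of $\dc$}
A \emph{tag} is an element of type $o\times o$. For $n\geq1$ we write $+n$ for $(n,0)$ and $-n$ for $(0,n)$. Norms are translated to types by
\[
\overline{\tau}=(o\times o)\times o,\qquad
\overline{[\mu,\nu]}=(o\times o)\times\overline\mu\times\overline\nu\times(\overline\mu\to\overline\nu).
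\]
The components of a tuple $v$ of the second kind are $v_t,v_l,v_r,v_f$. For both kinds, $\neg v$ is $v$ with the two halves of its tag exchanged.

By Law~\ref{algebra}($iii$) choose elements $\mathit{sg}$ and $\mathit{if}$, at the types needed, as follows. The value $\mathit{sg}\cdot t$ is $\lambda v.\neg v$ if $t$ is $-1$ or $-2$, and $\lambda v.v$ otherwise. The value $\mathit{if}\cdot t$ is $\lambda uv.v$ if $t=\pm4$, and $\lambda uv.u$ otherwise. Put
\[
v@u=\mathit{sg}\;v_t\,(v_f\,u),\qquad v.1=\mathit{sg}\;v_t\,v_l,\qquad v.2=\mathit{sg}\;v_t\,v_r.
\]

\begin{definition}[Translation]
An expression $a$ of norm $\mu$ is translated to a term $a^\circ$ of type $\overline\mu$. Variables are kept. Application, projections and negation become $@$, $.1$, $.2$ and $\neg$. Writing $0$ for a fixed element of any type, we put
\begin{align*}
\tau^\circ&=(+1,0), & [x\doteq a,b:c]^\circ&=(+3,a^\circ,b^\circ,0),\\
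([x:a]b)^\circ&=(+1,a^\circ,0,\lambda x.b^\circ), & ([x!a]b)^\circ&=(-1,a^\circ,0,\lambda x.\neg b^\circ),\\
[a,b]^\circ&=(+2,a^\circ,b^\circ,0), & [a+b]^\circ&=(-2,\neg a^\circ,\neg b^\circ,0),\\
[a,{:}b]^\circ&=(+3,a^\circ,b^\circ,0), & [{:}a,b]^\circ&=(+4,a^\circ,b^\circ,0),
\end{align*}
\[
[a\,?\,b]^\circ=(+3,0,0,\lambda z.\,\mathit{if}\;z_t\,(a^\circ@z_l)\,(b^\circ@z_r)).
\]
We write $|a|_\eta$ for the value of $a^\circ$ in $D$ under an environment $\eta$.
\end{definition}

For each conversion in the derivation, fix reductions to a common reduct (Law~\ref{confluence}). Only finitely many norms occur in the derivation, in these reductions and in $\Gamma_0$. We take $\T$ to contain all types needed to translate them.

\begin{law}[Conversion]\label{conversion}
If $a$ has a norm and $a\to b$, then $|a|_\eta=|b|_\eta$.
\end{law}
\begin{proof}
Consider the congruence on terms generated by $\beta$-conversion and the defining equations of $\mathit{sg}$ and $\mathit{if}$ at the tags $\pm1,\ldots,\pm4$. Congruent terms have equal values. For $\beta$ this is Law~\ref{algebra}($ii$). The defining equations have no free variables, so Law~\ref{algebra}($i$) allows their use under binders.

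The translation commutes with substitution. The two sides of each $\nu$-rule have identical translations. In the $\beta\pi$-rules the relevant tags are explicit, and the two sides are congruent. For example, $([x!a]b\;c)^\circ$ is $\mathit{sg}\,(-1)\,((\lambda x.\neg b^\circ)\,c^\circ)$, which is congruent to $\neg\neg b^\circ[c^\circ/x]=b^\circ[c^\circ/x]$. Since reduction preserves norms, the surrounding expression is translated in the same way on both sides.
\end{proof}

\begin{definition}[Proper values and their elements]
By induction on $\mu$ we define a set $G_\mu\subseteq D_{\overline\mu}$ of \emph{proper} values, and sets $\El(w)\subseteq G_\mu$. A value $w$ is \emph{true} if $\El(w)\neq\emptyset$. If $w$ is not proper, $\El(w)=\emptyset$.

At norm $\tau$, a value is proper if its tag is some $\pm n$. Put $\El(-n,e)=\emptyset$ and $\El(+n,e)=U_n$, where
\[
U_1=\{(\pm m,0)\mid m\geq1\},\qquad U_{n+1}=\{(\pm1,e')\mid e'\in\N_{K_{n+1}}\}.
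\]
At norm $[\mu,\nu]$, a value $w$ is proper if its tag is some $\pm n$, subject to two conditions. If $n=1$, then $w@u$ is proper for all $u\in\El(w_l)$. If $n=2$, then $w.1$ and $w.2$ are proper. For proper $w$, the set $\El(w)$ consists of the proper $z$ satisfying the following condition.
\[
\begin{array}{ll}
\text{tag of }w&\text{condition on }z\\\hline
+1& z@u\in\El(w@u)\text{ for all }u\in\El(w_l)\\
-1& z_t=\pm3,\ \ z.1\in\El(w_l),\ \ z.2\in\El(w@(z.1))\\
+2& z.1\in\El(w.1),\ \ z.2\in\El(w.2)\\
-2& z_t=\pm3\text{ and }z_l\in\El(w.1),\ \text{ or }\ z_t=\pm4\text{ and }z_r\in\El(w.2)\\
+n,\ n\geq3&\text{always}\\
-n,\ n\geq3&\text{never}
\end{array}
\]
\end{definition}

\begin{law}[Truth]\label{truth}
Let $w$ be proper.
\begin{itemize}
\item[$i$:] $\neg w$ is proper, and $\El(w)$ is closed under $\neg$.
\item[$ii$:] Let $w$ have tag $+1$. If a definable relation $R$ relates every $u\in\El(w_l)$ to some element of $\El(w@u)$, then some $z\in\El(w)$ satisfies $R(u,z@u)$ for all these $u$.
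\item[$iii$:] With tag $+1$ or $-1$, $w$ is true iff $w@u$ is true for all, respectively some, $u\in\El(w_l)$. With tag $+2$ or $-2$, $w$ is true iff both, respectively at least one, of $w.1$ and $w.2$ are true.
\item[$iv$:] Exactly one of $w$ and $\neg w$ is true.
\end{itemize}
\end{law}
\begin{proof}
Part $i$ follows by induction on the norm. Negating $z$ negates $z@u$, $z.1$ and $z.2$ if its tag is $\pm1$ or $\pm2$, and leaves them unchanged otherwise.

For $ii$, extend $R$ trivially outside $\El(w_l)$, choose $g$ by Law~\ref{algebra}($iii$), and take $z=(+3,0,0,g)$. This also gives the case $+1$ of $iii$. In its other cases the witnesses are $(+3,u,v,0)$ or $(+4,u,v,0)$. Part $iv$ follows from $iii$ by induction on the norm; for the remaining tags and for norm $\tau$ it holds by definition.
\end{proof}

An environment $\eta$ \emph{satisfies} $\Gamma$ if $\eta(x)\in\El(|a|_\eta)$ for every declaration $x:a$ in $\Gamma$.

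\begin{law}[Soundness]\label{soundness}
If $\Gamma\vdash a:b$ occurs in the derivation and $\eta$ satisfies $\Gamma$, then $|a|_\eta\in\El(|b|_\eta)$. In particular both values are proper.
\end{law}
\begin{proof}
Induction on the definition of typing.
\begin{itemize}
\item The axiom holds because $(+1,0)\in U_1$. Start and weakening are immediate. Conversion follows from Law~\ref{conversion}, and negation from Law~\ref{truth}($i$).
\item Both abstractions satisfy $|[x:a]b|_\eta@u=|[x!a]b|_\eta@u=|b|_{\eta,x\mapsto u}$. So they and their type are proper by the inductive hypothesis, and the condition for $+1$ holds.
\item For a protected definition, the third premise makes the type proper. The first two give the condition for $-1$.
\item For products, sums and injections, the premises make both values proper and give the conditions for $+2$ or $-2$.
\item Application and projections follow from the conditions for $+1$, $-1$ and $+2$, using Law~\ref{algebra}($i$) for the substitution in the type.
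\item For a case distinction, the third premise makes the type proper. Let $z\in\El(|[c_1+c_2]|_\eta)$. According to the tag of $z$, the result is $|a|_\eta@z_l$ with $z_l\in\El(|c_1|_\eta)$, or $|b|_\eta@z_r$ with $z_r\in\El(|c_2|_\eta)$. Both lie in $\El(|d|_\eta)$.\qedhere
\end{itemize}
\end{proof}

\begin{law}[The axioms are satisfied]\label{axioms}
The context $\Gamma_0,\Gamma_1$ of the derivation is satisfied by an environment with the following properties. Equality is identity. The elements of $N$ are the natural numbers of $M$, up to a definable isomorphism. Every definable set of elements of $N_j$ is the set of members of some element of $N_{j+1}$.
\end{law}
\begin{proof}
By repeated use of Law~\ref{truth}($ii$), a declared function can be given any definable behaviour that respects its type. By parts $iii$ and $iv$, a declared axiom can be given a value as soon as it is true in the classical sense. Predicates will take the true value $(+1,0)$ or the false value $(-1,0)$.

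Interpret $=$ as identity. Interpret $N$ as $(+1,0)$, and transport $0,s,+,*$ along a definable bijection between $\omega$ and $U_1$. Induction holds by Law~\ref{generic}($ii$).

Let $\PP$ send $(\pm n,0)$ to $(+(n+1),0)$. Say that $(q,g)\in\N_\Sigma$ \emph{accepts} if $g(\chi q)=1$. An element $x\in U_n$ is a triple from $\N_{K_n}$. Let it be a member of $(\pm1,e)\in U_{n+1}$ iff $e(x)$ accepts, where evaluation is made total by a default value.

Let $X\subseteq U_n$ be definable. Apply Law~\ref{oracle} to its characteristic function, with $I=K^3$ and $J=2$. Then $e=\lambda x.(\phi\,x,\lambda a.f(x,a))$ has sort $\Sigma^{K^3}$, and $e(x)$ accepts iff $x\in X$. Its restriction to $K_n^3$ has sort $K_{n+1}$. So $X$ is the set of members of an element of $U_{n+1}$. Let comprehension choose such an element for each predicate.

Finally, all negation axioms are true by Law~\ref{truth}($iii$,$iv$), so values for $\Gamma_1$ can be chosen in turn.
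\end{proof}

\subsection{Putting things together}
\begin{law}[Upper bound]\label{upper}
Part $ii$ of the Main Theorem holds.
\end{law}
\begin{proof}
Let the fixed derivation prove $\varphi^*$, and take the environment of Law~\ref{axioms}. The elements of $N_j$ form the set $U_{j+1}$. For $j\leq k$ we define maps $\mathrm{val}_j$ from $U_{j+1}$ to the set $\mathcal{P}^j(\omega)$ of $M$. Let $\mathrm{val}_0$ be the chosen bijection, and put
\[
\mathrm{val}_{j+1}(y)=\{\mathrm{val}_j(x)\mid x\text{ is a member of }y\}.
\]
This set belongs to $M$ by Law~\ref{generic}($ii$).

These maps are onto. Assume this for some $j<k$, and let $m\in\mathcal{P}^{j+1}(\omega)\subseteq S$. By Law~\ref{generic}($iv$), $m=\sigma q$ for some $q$. So $\{x\mid\mathrm{val}_j(x)\in m\}$ is definable, and by Law~\ref{axioms} it is the set of members of some $y$. Then $\mathrm{val}_{j+1}(y)=m$.

By Law~\ref{truth} and induction on $j$, the relations $\approx_j$ and $\varepsilon_j$ are true exactly when equality and membership hold between the images. By induction on formulas, $\varphi^*$ is therefore true iff $M\models\varphi$. It is true by Law~\ref{soundness}. So $\varphi$ holds in $M$, and hence in the given model, which has the same objects of order at most $k$. That was an arbitrary countable model of $\ZF+\DC_k$, so the completeness theorem applies.
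\end{proof}

\section{Comparison to other systems and possible extensions}\label{related}

\subsection{Church's type theory}
Consider Church's simple type theory~\cite{Church} with types $\mathit{nat}$ and $\mathit{bool}$, $\beta\eta$-conversion, the Peano axioms, and at every type an operator $\epsilon$ satisfying $P\,x\to P(\epsilon P)$. Extensionality for $\mathit{bool}$ may be assumed, but function extensionality is not. Define $\varphi^*$ as before, with $N_0=\mathit{nat}$ and $N_{j+1}=N_j\to\mathit{bool}$.

\begin{law}[Simple type theory]
The Main Theorem holds with this theory in place of $\dc$.
\end{law}
\begin{proof}
The proof of Law~\ref{lower} applies, with $\epsilon$ providing the choice function. For the upper bound, send both base types to $o$. Let $P_{\mathit{nat}}$ be the numerals and $P_{\mathit{bool}}=\{0,1\}$. Let $P_{\alpha\to\beta}$ consist of those elements of $D$ that map $P_\alpha$ into $P_\beta$. By Law~\ref{algebra}($i$,$ii$) these sets interpret the $\lambda$-calculus. By part $iii$ they contain the arithmetical functions, the connectives, equality, the quantifiers and $\epsilon$ at the finitely many types of a given proof. They also contain a characteristic function for each definable set. The proof of Law~\ref{upper} now applies.
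\end{proof}

\subsection{Intensional and extensional choice}
Martin-L\"of~\cite{ML} traces the strength of Zermelo's axiom to the extensionality of the choice function. Carlstr\"om~\cite{Carlstrom} shows in Martin-L\"of's type theory that extensional choice is equivalent to excluded middle, intensional choice and a weak extensionality principle taken together. For $\dd$ and for Church's theory, the Main Theorem says what is left when the last of these is removed. Park~\cite{Park} treats a different question, whether choice without extensionality gives excluded middle. The reading $\varphi^*$ is an elimination of extensionality in the tradition of Gandy~\cite{Gandy}. Non-extensional models of Church's theory are studied in~\cite{BBK}.

The closest earlier result is due to Krivine~\cite{Krivine12}. He shows that a scheme of non-extensional choice in a set theory without extensionality implies $\DC$, and is compatible with the reals not being well-orderable. His choice functions are function symbols attached to formulas. They are not required to be elements of a $\lambda$-calculus that is converted under binders and quantified over. Law~\ref{algebra} meets this requirement, and Law~\ref{oracle} lets us start from an arbitrary model of $\ZF+\DC_k$.

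\subsection{Origin of the methods}
The algebra $\N$ is modelled on Krivine's sets $\gimel X$. These also satisfy the conditional identities of a ground model and have a well-founded quotient~\cite{Krivine12,Krivine21}. Our construction of $\N$ is a Fra\"{\i}ss\'e limit with a generic Skolem function, in the spirit of Winkler~\cite{Winkler}. Law~\ref{amalgamation} is a form of the coheir argument of model theory, and Law~\ref{counting} uses the counting behind Vop\v{e}nka's theorem~\cite{Jech}. The maps $\up$ and $\dn$ follow the pattern of normalization by evaluation~\cite{BS}. Evaluating constants only on closed normal arguments goes back to Church's $\delta$-rule.

\subsection{Limitations}
The upper bound is relative to $\ZF$. We do not show that $\dc$ is conservative over $\HOA$ with dependent choice. The substitution axioms for casts and the polymorphic system of \cite[Appendix D]{Weber} are not covered. Neither are theories with definitional recursors or with universes closed under products, such as Martin-L\"of's. The proof uses that arithmetic is axiomatic in $\dd$ and that each derivation involves only finitely many norms. We leave open whether the Main Theorem extends to those theories.

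\begin{thebibliography}{99}
\bibitem{BBK} C.~Benzm\"uller, C.~E.~Brown, M.~Kohlhase. Higher-order semantics and extensionality. \emph{Journal of Symbolic Logic} 69, 2004.
\bibitem{BS} U.~Berger, H.~Schwichtenberg. An inverse of the evaluation functional for typed $\lambda$-calculus. \emph{Proceedings of LICS}, 1991.
\bibitem{Carlstrom} J.~Carlstr\"om. EM $+$ Ext$_-$ $+$ AC$_{\mathrm{int}}$ is equivalent to AC$_{\mathrm{ext}}$. \emph{Mathematical Logic Quarterly} 50(3), 2004.
\bibitem{Church} A.~Church. A formulation of the simple theory of types. \emph{Journal of Symbolic Logic} 5, 1940.
\bibitem{Gandy} R.~O.~Gandy. On the axiom of extensionality, Part I. \emph{Journal of Symbolic Logic} 21, 1956.
\bibitem{Jech} T.~Jech. \emph{Set Theory}. Third edition, Springer, 2003.
\bibitem{Krivine12} J.-L.~Krivine. Realizability algebras II: new models of ZF $+$ DC. \emph{Logical Methods in Computer Science} 8(1), 2012. arXiv:1007.0825.
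\bibitem{Krivine21} J.-L.~Krivine. A program for the full axiom of choice. \emph{Logical Methods in Computer Science} 17(3), 2021. arXiv:2006.05433.
\bibitem{ML} P.~Martin-L\"of. 100 years of Zermelo's axiom of choice: what was the problem with it? \emph{The Computer Journal} 49(3), 2006.
\bibitem{Oostrom} V.~van Oostrom. \emph{Confluence for Abstract and Higher-Order Rewriting}. PhD thesis, Vrije Universiteit Amsterdam, 1994.
\bibitem{Park} S.~Park. Global choice without excluded middle in dependent type theory. arXiv:2610.37498, 2026.
\bibitem{Shelah} S.~Shelah. Can you take Solovay's inaccessible away? \emph{Israel Journal of Mathematics} 48, 1984.
\bibitem{Tait} W.~W.~Tait. Intensional interpretations of functionals of finite type I. \emph{Journal of Symbolic Logic} 32, 1967.
\bibitem{Weber} M.~Weber. An extended type system with lambda-typed lambda-expressions (extended version). arXiv:1803.06488, version of December 2024.
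\bibitem{Winkler} P.~M.~Winkler. Model-completeness and Skolem expansions. In \emph{Model Theory and Algebra}, Lecture Notes in Mathematics 498, Springer, 1975.
\end{thebibliography}

\end{document}
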